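# The Error Exponent for Sliding-Window Estimates of Joint Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marton and Shields proved that, for sufficiently mixing processes of entropy $H$, the empirical distribution of overlapping $k$-blocks in a sample of length $n$ is consistent in variational distance when $k\le(\ln n)/(H+\varepsilon)$. This paper determines how unlikely a given error is in that range. For every $\phi$-mixing finite-alphabet process of positive entropy, and $k\to\infty$, an error of at least $\delta\in(0,2)$ has probability $\exp\{-(J(\delta)+o(1))n/k\}$. The function $J$ depends neither on the process nor on its alphabet. It is found explicitly for all $\delta$ below an absolute constant, and $J(\delta)\sim c_*\delta^2$ as $\delta\to0$, where $c_*=0.5604\ldots$. The formula rests on an extremal theorem for the exponential moments of finitely dependent sequences, valid for small values of the parameter, uniformly in the range of dependence.

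*AMS subject classifications.* Primary 60F10, 60G10; secondary 60E15, 94A17.

*Key words and phrases.* Empirical distribution, overlapping blocks, large deviations, finite dependence, local lemma.

## 1. Introduction

A sample of length $n$ contains about $n$ overlapping blocks of length $k$, but only $n/k$ disjoint ones. To prove that the overlapping blocks give a consistent estimate of the $k$-block distribution, Marton and Shields (1994) sort them into families of disjoint blocks and apply the inequalities of Sanov and Pinsker to each family. For $\psi$-mixing processes this bounds the probability of a variational error $\delta$ by $\exp(-c\delta^2n/k)$. The argument credits all the families together with no more accuracy than one of them has alone. We ask what the probability really is, and how it depends on the process.

Throughout, the process is $\phi$-mixing with entropy $H>0$, and the block length satisfies

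$$k=k(n)\to\infty,\qquad k(n)\le\frac{\ln n}{H+\varepsilon}\tag{1}$$

for some $\varepsilon>0$. The answer has two parts.

1. For every $\delta\in(0,2)$, the logarithm of the probability is asymptotic to $-J(\delta)n/k$. The function $J$ is the same for all such processes, including i.i.d. processes, aperiodic Markov chains and their functions.
2. For $\delta$ below an absolute constant, $J(\delta)$ is given by an explicit formula. In this range the least costly way for the estimate to fail is for the sample to contain too many windows that avoid a certain set of rare words.

The first part reduces the question to an extremal problem about sliding-block functions of i.i.d. sequences. The second solves that problem for small deviations. The main step compares a finitely dependent binary sequence with a moving minimum having the same mean and range. We show that the deficit in the two-point correlations controls the error in all higher correlations *linearly*. This gives the exact exponent at a fixed $\delta$, which a variance bound alone would not.

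The closest earlier results are as follows. For independent observations, the sharp exponent for the variational distance is studied by Berend, Harremoës and Kontorovich (2014). For finitely dependent sums, the standard bounds of Hoeffding (1963) and Janson (2004) use the splitting into independent families just described. The largest correlation between neighbors in a binary sequence was found by Katz (1971) for two-block factors, and by Gandolfi, Keane and de Valk (1989) for one-dependent sequences. Partitioning words by the presence of a marker was used by Feldmann, Monien, Mysliwietz and Tschöke (1997) to construct small cuts of de Bruijn graphs. We also use the induction behind the local lemma of Erdős and Lovász (1975), and blocking arguments of the kind found in Bryc (1992) and Galves and Schmitt (1997).

Section 2 states the results and Section 3 proves them. Section 4 compares overlapping with disjoint blocks and describes what remains open.

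## 2. Definitions and statements of results

A process is a stationary sequence $X=(X_i)_{i\in\mathbb Z}$ with values in a finite set $A$ and law $\mu$. Logarithms are natural, also in the definition of the entropy $H$. The law of $X_1^k=(X_1,\dots,X_k)$ is $\mu_k$, and the *empirical $k$-block distribution* is

$$\hat\mu_k(E)=\frac1{n-k+1}\sum_{i=1}^{n-k+1}1_E(X_i^{i+k-1}),\qquad E\subset A^k.$$

The variational distance is $|\hat\mu_k-\mu_k|=2\max_E(\hat\mu_k(E)-\mu_k(E))$. As in Marton and Shields (1994), put

$$B_{k,n}(\delta)=\{|\hat\mu_k-\mu_k|\ge\delta\}.$$

Let $\phi(g)$ be the supremum of $|\mu(D\mid C)-\mu(D)|$ over events $C$ of positive probability determined by $X_{-\infty}^0$ and events $D$ determined by $X_{g+1}^\infty$. The process is *$\phi$-mixing* if $\phi(g)\to0$. Every $\psi$-mixing process is $\phi$-mixing, and every $\phi$-mixing process is ergodic.

A stationary $\{0,1\}$-valued sequence $Y$ has *range $K$* if $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge K}$ are independent. It is a *$K$-block factor* if $Y_i=f(U_{i+1},\dots,U_{i+K})$, where the $U_i$ are i.i.d. with values in any measurable space. The *moving minimum* $Y^*$ of range $K$ and mean $p$ is

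$$Y_i^*=\min(U_{i+1},\dots,U_{i+K}),\qquad \mathbf P(U_i=1)=1-\mathbf P(U_i=0)=p^{1/K}.$$

For $Y$ of range $K$ and mean $p$, define

$$\Lambda_Y(\theta)=\lim_{N\to\infty}\frac KN\ln\mathbf E\exp\Big(\frac\theta K\sum_{i=1}^N(Y_i-p)\Big),\qquad I_Y(a)=\sup_{\theta\ge0}\{\theta a-\Lambda_Y(\theta)\}.$$

Cutting a long sum into independent blocks of length $N$, separated by gaps of length $K$, shows that the limit exists and that

$$\Big|\frac NK\Lambda_Y(\theta)-\ln\mathbf E\exp\Big(\frac\theta K\sum_{i=1}^N(Y_i-p)\Big)\Big|\le2|\theta|,\qquad N\ge1.\tag{2}$$

Finally, let $J_K(\delta)$ be the infimum of $I_Y(\delta/2)$ over all $K$-block factors, and put

$$J(\delta)=\liminf_{K\to\infty}J_K(\delta).$$

**THEOREM 1.** *If $\mu$ is $\phi$-mixing with positive entropy and (1) holds, then*

$$\lim_{n\to\infty}\frac kn\ln\mu(B_{k,n}(\delta))=-J(\delta),\qquad0<\delta<2.$$

The next result identifies the extremal sequence. It is essential that $\theta_0$ does not depend on $K$.

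**THEOREM 2.** *Given $1/2<p_0\le p_1<1$, there is a $\theta_0>0$ with the following property. If $Y$ has range $K\ge2$ and mean $p\in[p_0,p_1]$, and $Y^*$ is the moving minimum with the same range and mean, then $\Lambda_Y(\theta)\le\Lambda_{Y^*}(\theta)$ for $|\theta|\le\theta_0$.*

To state the formula for the exponent, define

$$J_0(\delta)=\inf_{\lambda>0}\ \sup_{x\ge0}\left\{\Big(e^{-\lambda}+\frac\delta2\Big)\frac{x(x+\lambda)}{x+\lambda e^{-x-\lambda}}-x\right\},$$

and let $\lambda_*\approx0.613$ be the positive root of $(1+\lambda)e^\lambda=1+2\lambda+2\lambda^2$.

**THEOREM 3.** *For all $\delta\in(0,2)$, $J(\delta)\le J_0(\delta)$. There is an absolute constant $\delta_0>0$ such that $J(\delta)=J_0(\delta)$ for $0<\delta\le\delta_0$. As $\delta\to0$,*

$$J(\delta)=c_*\delta^2+O(\delta^3),\qquad c_*=\frac{(1+2\lambda_*+2\lambda_*^2)^2}{16\lambda_*(1+\lambda_*)}=0.5604\ldots.$$

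## 3. Proofs of results

We begin with some properties of $J$. Write $D(q\|p)$ for the divergence between Bernoulli laws with means $q$ and $p$, taken to be infinite if $q>1$.

**LEMMA 1.** *The function $J$ is continuous on $(0,2)$, and*

$$\inf_pD(p+\delta/2\,\|\,p)\le J(\delta)\le\ln\frac2{2-\delta}.\tag{3}$$

**PROOF.** Put $a=\delta/2$. Hölder's inequality over the residue classes mod $K$ gives $\Lambda_Y(\theta)\le\ln(1-p+pe^\theta)-\theta p$. Hence

$$I_Y(a)\ge D(p+a\|p)\ge a\ln(1/p)-\ln2.\tag{4}$$

For the moving minimum of mean $1-a$, the event that all terms equal $1$ gives $\Lambda_{Y^*}(\theta)\ge\theta a+\ln(1-a)$. This proves (3), for each $J_K$ as well as for $J$.

Let $Y$ be a $K$-block factor of mean $p$. Let $Y'$ be its product with an independent moving minimum of range $K$ and mean $e^{-\alpha}$. Restricting to the event that the second factor is identically $1$ gives

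$$\Lambda_{Y'}(\theta)\ge\Lambda_Y(\theta)+\theta p(1-e^{-\alpha})-\alpha.$$

Therefore $I_{Y'}(a+p(1-e^{-\alpha}))\le I_Y(a)+\alpha$. When $a$ lies in a compact subset of $(0,1)$, (3) and (4) show that nearly optimal sequences have $p\ge p'>0$, with $p'$ independent of $K$. Thus $J(2a+2p'(1-e^{-\alpha}))\le J(2a)+\alpha$. Since $J$ is nondecreasing, it is continuous. □

The next two lemmas show that, over a fixed number of window lengths, all $\phi$-mixing processes of positive entropy produce the same window frequencies. Fix such a process and a positive integer $M$. For $E\subset A^k$ and a $K$-block factor $Y$, set

$$\xi(E)=\frac1{Mk}\sum_{i=1}^{Mk}1_E(X_i^{i+k-1}),\qquad\xi(Y)=\frac1{MK}\sum_{i=1}^{MK}Y_i.$$

**LEMMA 2.** *Fix $K\ge3$. If $k$ is large enough, then for every $E\subset A^k$ there are a $K$-block factor $Y$ and a coupling such that $\mathbf E|\xi(E)-\xi(Y)|\le5K^{-1/2}$.*

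**PROOF.** Put $r=(M+1)K$, and choose $g$ with $r\phi(g)\le1/K$. Divide the integers into cells of length $\ell=\lceil k/(K-2)\rceil$, with cell $1$ starting at $1$. Let $G_j$ be the first $g$ letters of cell $j$, and $R_j$ the remaining letters. Then $R_0,\dots,R_r$ can be coupled with independent copies, with error probability at most $r\phi(g)$.

As $\ell\to\infty$, martingale convergence shows that the conditional law of $G_j$ given $(R_{j-1},R_j)$ approaches, in mean, its conditional law given all letters outside $G_j$. Conditional expectation is a contraction, so it is equally close to the law given any intermediate $\sigma$-field. In particular, this applies to conditioning on $R_0,\dots,R_r,G_1,\dots,G_{j-1}$.

Define $\tilde X$ by taking the $R_j$ independent and then drawing the $G_j$ independently from their conditional laws given $(R_{j-1},R_j)$. An arbitrary law is used where the condition has probability zero. By the preceding paragraphs, $X$ and $\tilde X$ can be coupled to agree on cells $1,\dots,r$ with probability at least $1-1/K-o(1)$.

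Let $Y_j$ indicate that the $k$-block of $\tilde X$ starting at an independent, uniformly chosen position of cell $j$ belongs to $E$. Let $U_j$ consist of $R_j$ and the randomness used to choose $G_j$ and this position. Then $Y_j$ is a function of $U_{j-1},\dots,U_{j+K-2}$, so $Y$ is a $K$-block factor.

Given $\tilde X$, the variance of $\xi(Y)$ is at most $1/K$, and its mean is the frequency of $E$ over the first $MK\ell$ positions of $\tilde X$. This differs by at most $2/K+o(1)$ from the frequency over the first $Mk$ positions. The total error is at most $K^{-1/2}+3/K+o(1)$, uniformly in $E$. □

**LEMMA 3.** *There are numbers $\epsilon_K\to0$ with the following property. For every $K$-block factor $Y$ there are sets $E_k\subset A^k$ such that $\xi(E_k)$ converges in distribution, as $k\to\infty$, to a variable $\xi'$ which can be coupled with $\xi(Y)$ so that $\mathbf E|\xi'-\xi(Y)|\le\epsilon_K$.*

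**PROOF.** Write $Y_j=f(U_{j+1},\dots,U_{j+K})$. After changing $f$ on a set of probability at most $1/K$, we may suppose that the $U_j$ take finitely many values. We shall imitate them by labels attached to rare words. Put $\ell=\lfloor\sqrt k\rfloor$ and $\rho=K+K^{2/3}$.

Since $H>0$, we have $\max_a\mu_1(a)+\phi(g)<1$ for some $g$. Looking at every $(g+1)$th letter shows that $\max_w\mu_\ell(w)$ decays exponentially in $\ell$.

For $\mathcal M\subset A^\ell$, call $i$ an *occurrence* if $X_i^{i+\ell-1}\in\mathcal M$, and let $\tau$ be the first positive occurrence. Adding one word to $\mathcal M$ changes $\mathbf P(\tau>k)$ by at most $k\max_w\mu_\ell(w)=o(1)$. We can therefore choose $\mathcal M$ so that $\mathbf P(\tau>k)\to e^{-\rho}$. For each fixed integer $c\ge1$,

$$\mathbf P(\tau>k)\le\big(\mathbf P(\tau>c\ell)+\phi(\ell)\big)^{\lfloor k/((c+2)\ell)\rfloor},$$

so $\mathbf P(\tau\le c\ell)\to0$. Omitting $2\ell$ positions and using mixing now gives

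$$\mathbf P(\tau>(s+t)k)-\mathbf P(\tau>sk)\mathbf P(\tau>tk)\to0.$$

It follows that $\tau/k$ converges to the exponential law of rate $\rho$.

Call an occurrence $i$ a *marker* if none of the preceding $4\ell$ positions is an occurrence. Give it a label determined by $X_{i+2\ell}^{i+3\ell-1}$, through a function on $A^\ell$ whose distribution under $\mu_\ell$ tends to that of $U_1$.

Conditional on $\tau=i$, the label block and the process after $i+4\ell$ are independent and have their stationary laws, up to an error $2\phi(\ell)$. With probability tending to $1$, $\tau$ is the first positive marker, and the next marker is the first occurrence after $\tau+4\ell$. Iterating, we find that the marker times divided by $k$ converge to a Poisson process of rate $\rho$, with independent labels distributed as the $U_j$.

Let $E_k$ consist of the words in which at least $K$ markers and their labels can be recognized, and for which $f$ equals $1$ on the first $K$ such labels. Then $\xi(E_k)$ converges in distribution to

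$$\xi'=\frac1M\int_0^MY_{N(t)}\,1\{N(t+1)-N(t)\ge K\}\,dt,$$

where $N$ is a Poisson counting process of rate $\rho$, independent of $Y$.

As $K\to\infty$, $\mathbf P(N(1)<K)\to0$ by Chebyshev's inequality. The time $T$ of the $(MK)$th Poisson point satisfies $\mathbf E|T-M|\to0$. Also $\int_0^TY_{N(t)}dt=\sum_{j=0}^{MK-1}Y_je_j$, where the $e_j$ are the exponential spacings, and

$$\mathbf E\Big|\sum_{j=0}^{MK-1}Y_j(e_j-1/K)\Big|\le MK\,|1/\rho-1/K|+\sqrt{MK}/\rho\to0.$$

None of these bounds depends on $f$, and the lemma follows. □

**PROOF OF THEOREM 1.** Put $a=\delta/2$. Divide the starting positions into

$$q=\lfloor(n-k+1)/((M+2)k)\rfloor$$

stretches of length $(M+2)k$ and a remainder. Let $\xi_j$ be the frequency of $E$ over the first $Mk$ positions of stretch $j$. Each $\xi_j$ is distributed as $\xi(E)$, and the letters determining different $\xi_j$ are separated by gaps of length at least $k$. Moreover,

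$$\Big|\hat\mu_k(E)-\frac1q\sum_{j=1}^q\xi_j\Big|\le\frac2{M+2}+o(1).\tag{5}$$

*Upper bound.* By the entropy theorem and (1), there are sets $\mathcal T\subset A^k$ with $\mu_k(\mathcal T)\to1$ and $|\mathcal T|\le n^\gamma$, for some fixed $\gamma<1$. On $B_{k,n}(\delta)$, some set $E\supset\mathcal T^c$ satisfies

$$\hat\mu_k(E)-\mu_k(E)\ge a-\mu_k(\mathcal T^c).\tag{6}$$

There are only $2^{|\mathcal T|}=e^{o(n/k)}$ such sets. It suffices to bound the probability of (6), uniformly in $E$.

Fix $0<a''<a'<a$ and $M$ with $a-4/M\ge a'$. Choose $\theta_1>0$ with $\theta_1(a'-a'')\ge J(2a'')$. For $0\le\theta\le\theta_1$, successive conditioning gives

$$\mathbf E\exp\Big(\theta M\sum_j(\xi_j-\mu_k(E))\Big)\le\Big(\mathbf Ee^{\theta M(\xi(E)-\mu_k(E))}+\phi(k)e^{\theta M}\Big)^q.$$

Take $Y$ from Lemma 2. By (2), the right side is at most

$$\exp\big\{qM\big(\Lambda_Y(\theta)+2\theta/M+CK^{-1/2}+o(1)\big)\big\},$$

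where $C$ depends only on $M$ and $\theta_1$. By (5) and Markov's inequality, the probability of (6) is at most

$$\exp\Big\{-qM\Big(\max_{0\le\theta\le\theta_1}\{\theta a'-\Lambda_Y(\theta)\}-CK^{-1/2}-o(1)\Big)\Big\}.$$

The concave function $\theta a''-\Lambda_Y(\theta)$ either attains its maximum over $\theta\ge0$ in $[0,\theta_1]$, or is nonnegative at $\theta_1$. In either case the displayed maximum is at least $\min\{J_K(2a''),J(2a'')\}$. Let $n\to\infty$, then $K\to\infty$, then $M\to\infty$, and finally $a''\uparrow a$. Lemma 1 gives the upper bound.

*Lower bound.* Fix $b\in(a,1)$ and $M$ with $b-5/M>a$. Choose block factors, with $K\to\infty$, along which $I_Y(b)\to J(2b)$ and $\xi(Y)$ converges in distribution to some $\xi$, of mean $p$. Lemma 3 and a diagonal argument give sets $E_k$ for which $\xi(E_k)$ converges in distribution to $\xi$. By (2),

$$\ln\mathbf Ee^{\theta M(\xi-p)}\ge\theta(Mb-2)-MJ(2b),\qquad\theta\ge0.\tag{7}$$

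Let $\pi_r$ be the probability that the average of $r$ independent copies of $\xi$ is at least $p+b-2/M$. Cramér's theorem [Dembo and Zeitouni (1998), Section 2.2] states that

$$\lim_r r^{-1}\ln\pi_r=-\sup_{t\ge0}\{t(b-2/M)-\ln\mathbf Ee^{t(\xi-p)}\}.$$

By (7), this limit is at least $-MJ(2b)$.

Fix a large $r$, take $E=E_k$, and arrange the $\xi_j$ in consecutive groups of $r$. By mixing, each group has average greater than $\mu_k(E_k)+b-3/M$ with conditional probability at least $\pi_r-o(1)$, given the preceding groups. If all complete groups do so, then (5) shows that $B_{k,n}(\delta)$ occurs, for large $n$. Hence

$$\liminf_n\frac kn\ln\mu(B_{k,n}(\delta))\ge\frac{\ln\pi_r}{r(M+2)}.$$

Let $r\to\infty$ and then $b\downarrow a$, and use Lemma 1. □

We turn to Theorem 2. In the next three lemmas $Y$ has range $K\ge2$ and mean $p=e^{-\lambda}\in[1/2,1)$. For $u=(u_1,\dots,u_r)$, write $|u|=\sum u_i$ and

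$$c(u)=\mathbf P(Y_0=Y_{u_1}=Y_{u_1+u_2}=\dots=Y_{|u|}=1),$$

with $c=p$ for the empty vector. For the moving minimum, this probability is

$$c^*(u)=p^{1+|u|/K},\qquad u\in[1,K]^r.$$

All such intervals of indices are intervals of integers.

The first lemma says that if $Y$ seldom falls from $1$ to $0$, then long monotone stretches cannot be too unlikely.

**LEMMA 4.** *Let $(g_i)_{i\in\mathbb Z}$ be increasing integers whose gaps $s_i=g_i-g_{i-1}$ have period $m$, with $s_1+\dots+s_m\ge K$. Let $x_i\in[0,1)$ have period $m$, and put $R=\prod_{i=1}^m(1-x_i)$. If $p-c(s_i)\le x_iR$ for all $i$, then*

$$\mathbf P(Y_{g_0}\le Y_{g_1}\le\dots\le Y_{g_{Nm}})\ge R^N,\qquad N\ge1.\tag{8}$$

*Consequently, for any positive integers $s_1,\dots,s_m$ with sum at least $K$,*

$$\prod_{i=1}^m\frac{c(s_i)}p\le p.\tag{9}$$

**PROOF.** Let $D_i=\{Y_{g_{i-1}}=1,\ Y_{g_i}=0\}$. Let $P_i$ be the probability that none of $D_1,\dots,D_i$ occurs, with $P_i=1$ for $i\le0$. The event $D_i$ is independent of the family $\{D_j:j\le i-1-m\}$, so

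$$P_i\ge P_{i-1}-x_iRP_{i-1-m}.$$

If $P_j\ge(1-x_j)P_{j-1}$ for all $j<i$, then $P_{i-1}\ge RP_{i-1-m}$, and so $P_i\ge(1-x_i)P_{i-1}$. Induction gives (8).

If (9) failed, the hypothesis would hold with $x_i=1-c(s_i)/p$ and $R>p$. But $Y_{g_0},Y_{g_m},\dots,Y_{g_{Nm}}$ are independent and $p\ge1/2$, so the probability in (8) is at most $(N+2)p^{N+1}$. This is a contradiction for large $N$. □

An individual correlation $c(t)$ may exceed $c^*(t)$. However, the average deficit

$$\Delta=\frac1K\sum_{t=1}^K\big(c^*(t)-c(t)\big)$$

is nonnegative, and controls the average absolute difference.

**LEMMA 5.** $\displaystyle\frac1K\sum_{t=1}^K|c^*(t)-c(t)|\le\frac{76}{\lambda p}\,\Delta.$

**PROOF.** For $0\le t\le K$, let $h(t)$ be the minimum of $\sum_i\ln(p/c(s_i))$ over finite families $s_i\in[1,K]$ with $\sum s_i\ge t$. Then $h$ is nondecreasing and subadditive, $h(0)=0$, and $c(t)\le pe^{-h(t)}$. By (9) and $c(K)=p^2$, we have $h(K)=\lambda$. Put

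$$\eta(t)=h(t)-\lambda t/K,\qquad S(j)=\sum_{t=0}^j\eta(t),\qquad\bar S=\frac1K\sum_{j=1}^KS(j).$$

Summing $\eta(j)\le\eta(t)+\eta(j-t)$ over $0\le t\le j$ gives

$$(j+1)\eta(j)\le2S(j).\tag{10}$$

Since $\eta(K)=0$, this yields $S(K)\ge0$. It also yields $(j+1)S(j-1)\ge(j-1)S(j)$. Thus $S(j)\ge0$ for every $j$.

We claim that

$$\sum_{t=1}^K|\eta(t)|\le38\bar S.\tag{11}$$

By (10), $\sum_{t\ge K/4}\eta^+(t)\le8\bar S$. The interval $[K/4,3K/4]$ contains at least $K/3$ integers, so one of them, say $b$, has $S(b)\le3\bar S$. Since $\eta(t)+\eta(K-t)\ge0$,

$$\sum_{t\le b}\eta^+(t)=S(b)+\sum_{t\le b}\eta^-(t)\le S(b)+\sum_{t\le b}\eta^+(K-t)\le11\bar S.$$

Hence $\sum\eta^+\le19\bar S$, and (11) follows because $S(K)\ge0$.

Now write $c^*(t)-pe^{-h(t)}=\omega(t)\eta(t)$, where

$$\omega(t)=p\int_0^1e^{-(1-s)\lambda t/K-sh(t)}\,ds.$$

We have $\omega\le p$ and $\omega(K)=p^2$. Since $h$ is nondecreasing and at most $\lambda$, we also have $\omega(t)-\omega(t+1)\ge\lambda p^2/(2K)$. Summation by parts gives $\sum\omega\eta\ge\lambda p^2\bar S/2$. Together with (11), this shows that

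$$\sum\omega|\eta|\le\frac{76}{\lambda p}\sum\omega\eta.$$

The remaining part $pe^{-h(t)}-c(t)$ of $c^*(t)-c(t)$ is nonnegative, so the lemma follows. □

The next lemma extends this control to all orders.

**LEMMA 6.** *If $1/2<p_0\le p\le p_1<1$, there is a constant $C=C(p_0,p_1)$ such that*

$$K^{-r}\sum_{u\in[1,K]^r}|c(u)-c^*(u)|\le Cr^4\Delta,\qquad r\ge1.$$

**PROOF.** Extend $e(t)=|c(t)-c^*(t)|$ from $[1,K]$ to $\mathbb Z$ with period $K$, noting that $e(0)=0$. Fix $u$, and put

$$t_i=u_1+\dots+u_i\quad(0\le i\le r),\qquad\epsilon=\max_{i,j}e(t_j-t_i).$$

We shall prove that

$$|c(u)-c^*(u)|\le Cr^2\epsilon.\tag{12}$$

This suffices. If $u$ is uniform on $[1,K]^r$, each $t_j-t_i$ with $i\ne j$ is uniform mod $K$. The mean of $\epsilon$ is then at most $r(r+1)K^{-1}\sum_{t=1}^Ke(t)$, and Lemma 5 applies.

Put $\beta=2-1/p$ and $\tau=8(r+1)\epsilon/\beta$. If $\tau>\beta/2$, then (12) is trivial. Suppose therefore that $\tau\le\beta/2$.

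Consider the grid $G=\{t_0,\dots,t_r\}+K\mathbb Z$. One period has $m\le r+1$ gaps $s_i$, with sum $K$. Any difference $t$ of two grid points has $e(t)\le\epsilon$. Set

$$y_i=1-p^{s_i/K},\qquad x_i=\frac{py_i+\epsilon}{p(1-\tau)}.$$

We have $\sum y_i/(1-y_i)=\sum(p^{-s_i/K}-1)\le1/p-1=1-\beta$, and $1-y_i\ge p>1/2$. Thus

$$\sum_{i=1}^m\frac{x_i-y_i}{1-y_i}\le\frac{\tau(1-\beta)+4(r+1)\epsilon}{1-\tau}=\frac{\tau(1-\beta/2)}{1-\tau}\le\tau.$$

The summands are nonnegative and $\prod(1-y_i)=p$. It follows that $x_i<1$ and

$$R=\prod_{i=1}^m(1-x_i)\ge p(1-\tau)\ge1/2>1-p.$$

Also $p-c(s_i)\le py_i+\epsilon\le x_iR$. Hence (8) applies to $G$, starting at any grid point.

For $a<b$ in $G$, let $Z(a,b)$ be the probability that $Y=1$ throughout $G\cap[a,b]$. Write $b-a=jK+s$, with $0\le s<K$. Retaining only the points $a,a+s,a+s+K,\dots,b$ gives

$$Z(a,b)\le c(s)p^j\le p^{1+(b-a)/K}+\epsilon.\tag{13}$$

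For a bound in the other direction, put $L=j+3$ and consider $N$ translates of

$$G\cap[a,a+(L-1)K]$$

by $0,LK,\dots,(N-1)LK$. The restrictions of $Y$ to these sets are i.i.d. Each is identically $0$ with probability at most $(1-p)^L$. Each is identically $1$ with probability at most $Z(a,b)c(K-s)$, as we see by retaining $G\cap[a,b]$ and the two points $b+K$ and $b+2K-s$.

If $Y$ is nondecreasing along the grid, then for some translate all earlier translates carry only zeros and all later ones carry only ones. By (8),

$$R^{NL}\le N\max\{(1-p)^L,\ Z(a,b)c(K-s)\}^{N-1}.$$

Let $N\to\infty$. Since $R>1-p$, we obtain $Z(a,b)c(K-s)\ge R^L$. Using $R\ge p(1-\tau)$ and $c(K-s)\le p^{2-s/K}(1+4\epsilon)$, we conclude that

$$Z(a,b)\ge p^{1+(b-a)/K}-(j+3)\tau-4\epsilon.\tag{14}$$

Finally, if all the $Y_{t_i}$ equal $1$, then either $Y=1$ throughout $G\cap[t_0,t_r]$, or there is a zero between two consecutive $t_i$. Thus

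$$Z(t_0,t_r)\le c(u)\le Z(t_0,t_r)+\sum_{i=1}^r\big(c(u_i)-Z(t_{i-1},t_i)\big).$$

By (14), each term of the last sum is at most $4\tau+5\epsilon$. Applying (13) and (14) to $Z(t_0,t_r)$ now proves (12). □

It remains to express $\Lambda_Y$ in terms of the correlations. For $|y|\le|\theta|\le1/10$, put $\zeta=K(e^{\theta/K}-1)$ and

$$\Phi_Y(y)=\sum_{r\ge0}\zeta^{r+1}K^{-r}\sum_{u\in[1,K-1]^r}c(u)\,e^{-y(1+|u|/K)}.$$

The $r$th term is at most $(3|\theta|)^{r+1}$ in absolute value.

**LEMMA 7.** *Let $Y$ have range $K\ge2$ and any mean $p$, and let $|\theta|\le1/10$. Then $x=\Lambda_Y(\theta)+\theta p$ satisfies $|x|\le|\theta|$ and*

$$K(1-e^{-x/K})=\Phi_Y(x).\tag{15}$$

*Moreover, with an absolute implied constant,*

$$\Lambda_Y(\theta)=\frac{\theta^2}{2K}\Big(p(1-p)+2\sum_{t=1}^K(c(t)-p^2)\Big)+O(|\theta|^3).\tag{16}$$

**PROOF.** The bound on $x$ follows from $0\le Y_i\le1$. Put $z=\zeta/K$ and $W_N=\mathbf E\prod_{i=1}^N(1+zY_i)$, with $W_N=1$ for $N\le0$.

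Expand the product over subsets of $[1,N]$. If a subset contains $1$, separate its initial cluster of points with successive gaps less than $K$. Independence gives

$$W_N=W_{N-1}+\sum_{r\ge0}\ \sum_{\substack{u\in[1,K-1]^r\\|u|<N}}z^{r+1}c(u)W_{N-|u|-K}.$$

By (2), the numbers $W_Ne^{-xN/K}$, $N>-K$, are bounded away from $0$ and $\infty$. Multiply the recursion by $e^{-xN/K}$ and take Cesàro averages along a subsequence on which the averages of these numbers converge. Dominated convergence and cancellation of the positive limit give (15).

Equation (15) first gives $x=p\theta+O(\theta^2)$. To the next order it reads

$$x-\frac{x^2}{2K}=p\Big(\theta+\frac{\theta^2}{2K}\Big)(1-x)+\frac{\theta^2}K\sum_{t=1}^{K-1}c(t)+O(|\theta|^3),$$

which gives (16). □

**PROOF OF THEOREM 2.** All implied constants depend only on $p_0$ and $p_1$. Let $x$ and $x^*$ be the numbers in Lemma 7 for $Y$ and $Y^*$, and put

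$$\Psi(y)=K(1-e^{-y/K})-\Phi_{Y^*}(y).$$

On $[-|\theta|,|\theta|]$ we have $\Psi'=1+O(|\theta|)$, so $\Psi$ is increasing if $\theta_0$ is small. Also $\Psi(x^*)=0$, while

$$\Psi(x)=\Phi_Y(x)-\Phi_{Y^*}(x).$$

In this difference the terms with $r=0$ cancel. By Lemma 5, the terms with $r=1$ contribute $-\zeta^2\Delta(1+O(|\theta|))$. By Lemma 6, the remaining terms contribute at most

$$C\Delta\sum_{r\ge2}r^4\big(|\zeta|e^{|\theta|}\big)^{r+1}=O(|\zeta|^3\Delta)$$

in absolute value. Thus $\Psi(x)=-\zeta^2\Delta(1+O(|\theta|))$. Since $\Delta\ge0$, this is nonpositive when $\theta_0$ is small, and hence $x\le x^*$. □

To deduce Theorem 3, we compute the limit of $\Lambda_{Y^*}$ as $K\to\infty$.

**LEMMA 8.** *There is a function $F_\lambda(\theta)$, convex in $\theta\in\mathbb R$ and jointly analytic in $\lambda>0$ and $\theta$, such that the moving minimum of range $K$ and mean $e^{-\lambda}$ satisfies*

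$$|\Lambda_{Y^*}(\theta)-F_\lambda(\theta)|\le2|\theta|/K.\tag{17}$$

*The number $x=F_\lambda(\theta)+\theta e^{-\lambda}$ satisfies*

$$x(x+\lambda)=\theta\,(x+\lambda e^{-x-\lambda}).\tag{18}$$

**PROOF.** Let $Y(t)$ indicate that a Poisson process of rate $\lambda$ has no point in $(t,t+1]$. Conditioning on the first point shows that $V(T)=\mathbf E\exp\big(\theta\int_0^{(T-1)^+}Y(t)\,dt\big)$ satisfies

$$V(T)=e^{-\lambda T+\theta(T-1)^+}+\int_0^T\lambda e^{-\lambda s+\theta(s-1)^+}V(T-s)\,ds.$$

There is a unique $x>\theta-\lambda$ for which

$$\int_0^\infty\lambda e^{-(x+\lambda)s+\theta(s-1)^+}\,ds=1,$$

and it is analytic in $(\lambda,\theta)$ by the implicit function theorem. By the key renewal theorem, $e^{-xT}V(T)$ has a finite positive limit. Evaluating the integral gives (18). Define $F_\lambda(\theta)=x-\theta e^{-\lambda}$, which is convex as a limit of convex functions.

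The sequence $Y(i/K)$ is the moving minimum. Every interval on which $Y(t)=0$ has length at least $1$, so $Y(t)$ has at most $2T+2$ jumps in $[0,T]$. Its Riemann sum with mesh $1/K$ therefore differs from its integral by at most $(2T+2)/K$. This proves (17). □

**PROOF OF THEOREM 3.** Put $I_\lambda(a)=\sup_{\theta\ge0}\{\theta a-F_\lambda(\theta)\}$. As $\theta$ runs over $[0,\infty)$, so does the number $x$ in Lemma 8. By (18),

$$J_0(\delta)=\inf_{\lambda>0}I_\lambda(\delta/2).$$

If $\delta'<\delta$, then (17) gives $I_{Y^*}(\delta'/2)\le I_\lambda(\delta/2)$ for large $K$. Hence $J(\delta')\le J_0(\delta)$, and Lemma 1 gives $J(\delta)\le J_0(\delta)$.

For the reverse inequality we need three terms of the expansion of $x$. Put $p=e^{-\lambda}$, $\alpha=(1-p)/\lambda-p$ and $b=1/\lambda-p$. With $x=pz$, equation (18) becomes

$$\theta=z-\alpha z^2+(\alpha b-p^2/2)z^3+O(z^4).$$

Inverting this series gives, locally uniformly in $\lambda$,

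$$F_\lambda(\theta)=\tfrac12v(\lambda)\theta^2+w(\lambda)\theta^3+O(\theta^4),\tag{19}$$

where

$$v(\lambda)=2p\alpha=2\int_0^1(p^{1+t}-p^2)\,dt,\qquad w(\lambda)=p\,(2\alpha^2-\alpha b+p^2/2).$$

The derivative $v'(\lambda)$ has the sign of

$$1-(1+\lambda)(e^\lambda-1-\lambda)/\lambda^2.$$

This function is strictly decreasing, positive at $0.6$, and negative at $0.62$. Its zero is $\lambda_*$. Thus $v$ increases up to $\lambda_*$ and then decreases, and $1/\sqrt3<\lambda_*<\ln2$.

Put $Q=1+2\lambda_*+2\lambda_*^2$. At $\lambda_*$ we have $p=(1+\lambda_*)/Q$, $\alpha=\lambda_*/Q$ and $\alpha b=(1+\lambda_*+\lambda_*^2)/Q^2$. Consequently,

$$v(\lambda_*)=\frac{2\lambda_*(1+\lambda_*)}{Q^2},\qquad w(\lambda_*)=e^{-\lambda_*}\,\frac{3\lambda_*^2-1}{2Q^2}>0.$$

Choose a closed interval $\mathcal I\subset(0,\ln2)$, with $\lambda_*$ in its interior, on which $w>0$. We claim that there is an absolute $\theta_1>0$ such that, for each $Y$ of range $K\ge2$, some $\lambda'\in\mathcal I$ satisfies

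$$\Lambda_Y(\theta)\le F_{\lambda'}(\theta)+2\theta/K,\qquad0\le\theta\le\theta_1.\tag{20}$$

This is trivial for constant $Y$. Otherwise define $\lambda$ by $e^{-\lambda}=\max(\mathbf EY_0,1-\mathbf EY_0)$, and note that $\Lambda_{1-Y}(\theta)=\Lambda_Y(-\theta)$.

If $\lambda\in\mathcal I$, apply Theorem 2 and (17) to $Y$ or to $1-Y$. This bounds $\Lambda_Y(\theta)$ by $\max\{F_\lambda(\theta),F_\lambda(-\theta)\}+2\theta/K$. Since $w$ is bounded away from $0$ on $\mathcal I$, (19) shows that the first term in the maximum is the larger when $\theta_1$ is small. Thus (20) holds with $\lambda'=\lambda$.

If $\lambda\notin\mathcal I$, then $v(\lambda)\le v(\lambda_*)-\kappa$ for an absolute $\kappa>0$. Apply (16) and the inequality $\Delta\ge0$ to whichever of $Y$ and $1-Y$ has mean $e^{-\lambda}$. This gives

$$\Lambda_Y(\theta)\le\tfrac12\big(v(\lambda_*)-\kappa+1/K\big)\theta^2+O(\theta^3).$$

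By (19), (20) then holds with $\lambda'=\lambda_*$ when $\theta_1$ is small. The claim is proved.

Set $\delta_0=2\min_{\lambda\in\mathcal I}F'_\lambda(\theta_1)$, which is positive by convexity and (19). For $\delta\le\delta_0$ and $\lambda\in\mathcal I$, the supremum defining $I_\lambda(\delta/2)$ is attained in $[0,\theta_1]$. Therefore (20) gives

$$J_K(\delta)\ge\min_{\lambda\in\mathcal I}I_\lambda(\delta/2)-2\theta_1/K.$$

Letting $K\to\infty$, we obtain

$$J(\delta)=J_0(\delta)=\min_{\lambda\in\mathcal I}I_\lambda(\delta/2).$$

Finally, (19) gives $I_\lambda(a)=a^2/(2v(\lambda))+O(a^3)$ uniformly on $\mathcal I$. The stated expansion follows, with $c_*=1/(8v(\lambda_*))$. □

**REMARK 1.** Theorem 1 does not extend to the whole weak Bernoulli class, for which Marton and Shields prove consistency. For an aperiodic binary renewal process whose gaps have finite mean and a polynomial tail, the all-zero sample has only polynomially small probability. On that sample the variational error is $2(1-\mu_k(0^k))$, which tends to $2$.

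## 4. Overlapping and disjoint blocks

Suppose that the process is i.i.d. with positive entropy, that (1) holds, and that only the $\lfloor n/k\rfloor$ disjoint blocks are counted. The frequency of each set $E$ is then binomial. The union bound following (6) and the usual binomial estimates show that the exponent, again at speed $n/k$, is

$$J_{\mathrm{disj}}(\delta)=\inf_pD(p+\delta/2\,\|\,p)=\tfrac12\delta^2+O(\delta^4).$$

By (3), $J\ge J_{\mathrm{disj}}$. By Theorem 3 the inequality is strict for small $\delta$, and

$$\lim_{\delta\to0}\frac{J(\delta)}{J_{\mathrm{disj}}(\delta)}=2c_*=1.12\ldots.$$

Thus, for small errors, counting about $k$ times as many blocks improves the exponent by only about twelve percent.

For large errors the gain disappears. The inequality $D(q\|p)\ge q\ln(1/p)+q\ln q+(1-q)\ln(1-q)$ shows that the two bounds in (3) differ by $o(1)$ as $\delta\to2$. Hence

$$J(\delta)=\ln\frac2{2-\delta}+o(1),\qquad J(\delta)-J_{\mathrm{disj}}(\delta)\to0.$$

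We have not computed a numerical value for $\delta_0$. For $\delta>\delta_0$, the exponent exists, is independent of the process, and lies between $J_{\mathrm{disj}}(\delta)$ and $J_0(\delta)$. We conjecture, but have not proved, that $J=J_0$ on all of $(0,2)$.

## References

BEREND, D., HARREMOËS, P. and KONTOROVICH, A. (2014). Minimum KL-divergence on complements of $L_1$ balls. *IEEE Trans. Inform. Theory* **60** 3172–3177.

BRYC, W. (1992). On large deviations for uniformly strong mixing sequences. *Stochastic Process. Appl.* **41** 191–202.

DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

ERDŐS, P. and LOVÁSZ, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets* **II** 609–627. North-Holland, Amsterdam.

FELDMANN, R., MONIEN, B., MYSLIWIETZ, P. and TSCHÖKE, S. (1997). A better upper bound on the bisection width of de Bruijn networks. In *STACS 97. Lecture Notes in Comput. Sci.* **1200** 511–522. Springer, Berlin.

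GALVES, A. and SCHMITT, B. (1997). Inequalities for hitting times in mixing dynamical systems. *Random Comput. Dynam.* **5** 337–347.

GANDOLFI, A., KEANE, M. and DE VALK, V. (1989). Extremal two-correlations of two-valued stationary one-dependent processes. *Probab. Theory Related Fields* **80** 475–480.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

JANSON, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

KATZ, M. (1971). Rearrangements of (0–1) matrices. *Israel J. Math.* **9** 53–72.

MARTON, K. and SHIELDS, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977. [Correction (1996) **24** 541–545.]
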